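# Ranking with submodular functions, two items at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *maximum submodular ranking* (MSR), one sequence of items must serve many submodular demands, each of which sees only part of the sequence. Zhang, Tatti, and Gionis proved two main results for the streaming versions of this problem. When functions arrive online, a greedy algorithm is a 2-approximation. The problem underlying item arrivals, with a $p$-matroid constraint, is a case of submodular maximization over a $(p+1)$-matroid. In this paper, we give simpler proofs of both results at full strength. For the first, we play the greedy item and the optimal item together at every step, and observe that neither can gain more than the greedy algorithm did. For the second, one formula for marginal gains handles both the objective and the given matroids.

## 1 Introduction

A listener who has already heard many good songs gains less from one more. Submodular functions model this effect, and the MSR problem [9] asks how to order items for many such listeners, each present for a limited time.

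Zhang, Tatti, and Gionis [10] studied two streaming models for MSR. In the *function-arriving* model, demands appear over time and one item is fixed at each step. In the *item-arriving* model, the demands are known and the items are read in one pass. Each model has one main positive result, and we reprove both.

The usual analyses of the greedy algorithm ask how much of the optimum it has missed. Answering this requires the final greedy solution, the remaining part of the optimum, or a residual instance. We ask instead how fast utility can grow when both solutions are played together. This can be answered within a single step.

Our contributions are the following.

- We prove the greedy 2-approximation [10, Theorem 4.2] from one inequality about the gain of a single item. The proof uses no lemma and no cited result.
- We prove the reduction to a $(p+1)$-matroid [10, Theorem 5.1] without its auxiliary matroid lemma. When matroids are described by rank functions, the argument for the objective also covers the constraints.

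Section 2 reviews earlier proofs, and Section 3 fixes notation. The two proofs appear in Sections 4 and 5 and can be read independently. Section 6 concludes.

## 2 Related work

**Greedy algorithms.** The factor 2 for filling positions greedily goes back to Fisher, Nemhauser, and Wolsey [1]. The proofs for MSR [9, 10] follow the classical pattern. They sum the greedy inequalities and regroup the terms by function. They then use submodularity twice: to move each gain to the final greedy solution, and to combine item gains into the gain of a set. The outcome is $\mathrm{ALG}\ge \mathrm{OPT}-\mathrm{ALG}$. For welfare maximization, Lehmann, Lehmann, and Nisan [4] argue by induction, modifying an optimal solution to fit a residual instance.

**Submodularity and order.** Kleinberg, Ryu, and Tardos [3] use induction on hybrid sequences, each made of a greedy prefix and an optimal suffix. Their induction rests on a replacement inequality, which is verified separately for ranking objectives. Closest in spirit to our proof is the work of Udwani [6, 7], who bounds the value of two sets interleaved along an order. Through a structural lemma, he shows that diminishing returns along the arrival order suffice for the factor 2. The idea of taking both solutions in time order is therefore not new. Our simplification is to treat the two items of a step alike and bound each directly by the greedy gain, so that no structural lemma is needed. We know of no source for this form of the argument, though it may be folklore.

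**Assignments and matroids.** Encoding a ranking by item–position pairs is standard; see Golovin, Krause, and Streeter [2]. The instance in Section 5 is that of Zhang et al. [10], and only its verification differs. The rank description of matroids is due to Whitney [8], and replacing an element by parallel copies is a textbook construction [5].

## 3 Problem definition

We first recall submodular functions and matroids, and then state the problems of [10].

**Submodularity.** Let $V$ be a set of $n$ items, and write $f(v\mid X)=f(X\cup\{v\})-f(X)$ for the *gain* of $v$. As in [10], all functions are normalized so that $f(\emptyset)=0$. A function $f$ is *non-decreasing and submodular* if

$$0\le f(v\mid Y)\le f(v\mid X)\qquad\text{for all } X\subseteq Y\subseteq V \text{ and } v\in V. \tag{1}$$

Allowing $v\in Y$ adds no condition, since the middle term is then zero.

**Matroid.** We use the standard rank axioms [5, Section 1.3]. A *rank function* is a normalized function $r$ that satisfies (1) and has all gains in $\{0,1\}$. The *matroids* are exactly the families $\{X: r(X)=|X|\}$ with $r$ a rank function, and their members are called *independent*. For example, the sets with at most one element from each block of a partition form a *partition matroid*. A *$p$-matroid* is an intersection of $p$ matroids.

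**Sequences.** A sequence $\pi$ places at most one item $\pi_t$ in each slot $t$. Empty slots correspond to the dummy items of [10]. For a set $R$ of slots, $\pi[R]$ is the set of items placed in $R$. We write $\pi[s:e]$ when $R=\{s,\dots,e\}$; this set is empty if $e<s$.

**Problem 3.1 (Function-arriving MSR, MSR-F).** Each function $f$ in a finite collection $F$ satisfies (1) and is revealed at the start of step $\tau(f)$, together with its last slot $k(f)$. Choose $\pi_t$ irrevocably at step $t$ so as to maximize

$$\sum_{f\in F} f\big(\pi[\tau(f):k(f)]\big).$$

**Problem 3.2 (MSR with availability and a $p$-matroid, MSR-A$p$).** The input consists of functions $f_1,\dots,f_m$ satisfying (1), slot sets $R_1,\dots,R_m\subseteq[n]$, and matroids $\mathcal M_1,\dots,\mathcal M_p$ on $V$. A sequence on the slots $[n]$ is feasible if it repeats no item and its set of items is independent in every $\mathcal M_j$. Find a feasible sequence maximizing

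$$\sum_{i=1}^m f_i\big(\pi[R_i]\big).$$

The item-arriving problem is Problem 3.2 with $V$ read as a stream.

## 4 Function-arriving MSR

Call $f$ *active* at step $t$ if $\tau(f)\le t\le k(f)$, and let $A_t$ be the set of active functions. To *play* an item is to hand it to every active function. The *total utility* at any moment is the sum of the values of all functions on the items they have received so far.

> **Algorithm 1 (Greedy [10]).** At each step $t=1,2,\dots$, play an item $\pi_t$ attaining
> $$\delta_t=\max_{v\in V}\ \sum_{f\in A_t} f\big(v\mid \pi[\tau(f):t-1]\big).$$

Step $t$ raises the total utility by $\delta_t$, so the algorithm ends with value $\mathrm{ALG}=\sum_t\delta_t$. Let $\mathrm{OPT}$ be the value of a best sequence $\pi^*$ chosen in hindsight.

**Theorem 4.1** ([10, Theorem 4.2]). *Suppose that items may be repeated. Then $\mathrm{OPT}\le 2\,\mathrm{ALG}$ on every instance of MSR-F, however Algorithm 1 breaks ties.*

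A known example shows that the constant is exact.

**Remark 4.1** ([2]). Let two functions arrive at step 1. The first has last slot 1 and is worth $1$ if it receives item $a$. The second has last slot 2 and is worth $1+\varepsilon$ if it receives item $b$. Otherwise they are worth $0$. Algorithm 1 starts with $b$ and ends with $1+\varepsilon$, while the sequence $(a,b)$ earns $2+\varepsilon$.

We now prove the theorem.

*Proof of Theorem 4.1.* Consider a *doubled run*, which at each step $t$ plays $\pi_t$ and then $\pi_t^*$, if that slot of $\pi^*$ is filled. Every function receives all the items it would receive from $\pi^*$, so this run ends with total utility at least $\mathrm{OPT}$.

Let $v$ be either item played at step $t$. Just before $v$ is played, each active function $f$ holds a set $D_f\supseteq\pi[\tau(f):t-1]$. By (1) and the definition of $\delta_t$, playing $v$ raises the total utility by

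$$\sum_{f\in A_t} f(v\mid D_f)\ \le\ \sum_{f\in A_t} f\big(v\mid \pi[\tau(f):t-1]\big)\ \le\ \delta_t .$$

At most two items are played per step, so $\mathrm{OPT}\le\sum_t 2\delta_t=2\,\mathrm{ALG}$. ∎

## 5 Item-arriving MSR

We turn to the reduction from ranking to subset selection. Identify a sequence $\pi$ with its set of pairs $(\pi_t,t)$ in $E=V\times[n]$.

**Theorem 5.1** ([10, Theorem 5.1]). *For every $p\ge1$ and every instance of MSR-A$p$, the feasible sequences form a $(p+1)$-matroid on $E$, and the objective extends to a non-decreasing submodular function on all subsets of $E$.*

The function and matroids below coincide with those of [10], so the offline and streaming consequences drawn there are unchanged.

*Proof of Theorem 5.1.* For $S\subseteq E$ and $R\subseteq[n]$, let $S[R]$ be the set of items that $S$ pairs with a slot of $R$. Define the *lift* of a function $f$ by $f^R(S)=f(S[R])$. Its gains are

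$$f^R\big((v,t)\mid S\big)=\begin{cases} f\big(v\mid S[R]\big) & \text{if } t\in R,\\ 0 & \text{otherwise.}\end{cases}$$

Since $S[R]$ grows with $S$, lifting preserves (1). It also keeps gains in $\{0,1\}$, so it preserves rank functions.

Hence the objective $\sum_i f_i^{R_i}$ is non-decreasing and submodular, and the rank function $r_j$ of $\mathcal M_j$ lifts to a rank function $r_j^{[n]}$ on $E$. If $X$ is the set of items occurring in $S$, then

$$r_j^{[n]}(S)=r_j(X)\le |X|\le |S|.$$

Thus $S$ is independent in the $j$-th lifted matroid exactly when both inequalities are equalities, that is, when $X\in\mathcal M_j$ and $S$ repeats no item. As $p\ge1$, the only remaining condition for feasibility is that each slot holds at most one item. This is one further matroid, a partition matroid. ∎

## 6 Conclusions

We gave short proofs of the two main results of Zhang et al. [10]. The greedy guarantee follows because the doubled run is worth at least the optimum and grows at most twice as fast as the greedy run. It needs no regrouping of sums, no gains of sets, and no hybrid or residual instance. The reduction follows because objectives and rank functions lift to item–slot pairs by the same formula.

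The saving is smaller for the reduction, where it comes from using the rank axioms in place of a separate augmentation argument. Neither proof improves an approximation ratio, and we have not revisited the lower bound of [10] for function arrivals without repeated items.
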